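\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\qedbox}{\hfill \ensuremath{\Box}}

\begin{document}
\title{A short proof for density-based group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent In density-based group testing a test $Q$ is positive exactly when at least $\alpha|Q|$ of its elements are defective. Among $n$ elements at least $k$ are defective, and $m\le k$ of these have to be found adaptively. Let $a=\lfloor 1/\alpha\rfloor$. A theorem of Gerbner, Keszegh, P\'alv\"olgyi and Wiener says that the optimal worst-case number of tests is $n/a+m\log a$, up to an error depending only on $k$. (Some condition like $n\ge a$ is needed here.) We give a short proof by the deletion method. It also shows that for all $n\ge k$ the optimum is $n/a+m\log\min\{a,n/k\}+O(k)$.
\end{abstract}

\section{Introduction}

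Group testing goes back to Dorfman \cite{dorfman}, who proposed to screen blood samples in pools. In the classical model a test tells us whether a chosen subset of $[n]=\{1,\dots,n\}$ contains a defective element. The version where only some of the defectives have to be found was studied by Ahlswede, Deppe and Lebedev \cite{adl} and by Bshouty and Haddad-Zaknoon \cite{bh}.

A few defectives may go unnoticed in a large pool. To model this, Gerbner, Keszegh, P\'alv\"olgyi and Wiener \cite{gkpw} fixed a number $\alpha$ and let the answer to a question $Q\subseteq[n]$ be {\sc yes} exactly when $Q$ contains at least $\alpha|Q|$ defectives.

\begin{definition}
Suppose that at least $k$ elements of $[n]$ are defective. We denote by $g(n,k,\alpha,m)$ the smallest $q$ such that some deterministic adaptive algorithm always outputs a set of $m$ defectives after at most $q$ such questions.
\end{definition}

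We always assume $1\le m\le k\le n$ and $0<\alpha<1$, and logarithms are to base $2$. Put
\[
a=\lfloor 1/\alpha\rfloor,\qquad s=\min\{a,\,n/k\}.
\]
Then $1\le s\le a\le 1/\alpha<2a$, and a non-empty question of size at most $a$ is a classical test. The main theorem of \cite{gkpw} (Theorem 7 there) states that
\begin{equation}\label{original}
\frac na+m\log a-c_1(k)\le g(n,k,\alpha,m)\le \frac na+m\log a+c_2(k),
\end{equation}
with $c_1(k)$ and $c_2(k)$ depending on $k$ alone. The lower bound tacitly assumes that $n$ is not too small compared to $a$: for $n=k$ no question is needed, however large $a$ is. We prove the theorem with $\log s$ in place of $\log a$. In this form it holds for every $n\ge k$, and it implies (\ref{original}) wherever (\ref{original}) is true.

The difficult part is the lower bound. Its proof in \cite{gkpw}, the only one we know of, uses an adversary that keeps weights on the elements. A lemma proved by repeated halving then yields $k$ large sets, no two of which meet the same earlier question. This gives $c_1(k)=c+k$ for $n\ge ca$, where $c=2k^2(2^{2k^2}-1)$. Our proof replaces both the weights and the lemma by the computation of one expected value, and gives $c_1(k)=30k$ for $n\ge ka$.

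The ingredients are known. The plan of answering {\sc no} for a while is taken from \cite{gkpw}, and so is the idea of counting the outputs that remain possible, which is used there for $k=2$, $m=1$. Taking a random set and deleting an element from each forbidden subset is Spencer's argument for independent sets in hypergraphs \cite{spencer}. What we add is the observation that, if the random set has density $1/(30a)$, then one bound on the expected number of deletions serves for questions of all sizes.

Section 2 recalls two standard bounds, with proofs. Section 3 contains the proof of the main theorem, and Section 4 mentions some questions that it leaves open.

\section{Upper and lower bounds}

The upper bound comes from Hwang's binary splitting \cite{hwang} with a fixed group size. Similar algorithms appear in \cite{gkpw} and \cite[Section 4.2]{bgpv}.

\begin{proposition}\label{upper}
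$g(n,k,\alpha,m)\le \frac na+m\log s+3k$.
\end{proposition}

\begin{proof}
In each round we ask a set of $\lceil s\rceil\le a$ remaining elements, or all of them if fewer remain. If the answer is {\sc no}, we discard the set. If it is {\sc yes}, we find a defective in the set by binary search, using at most $\lceil\log s\rceil$ more questions, and remove this one element. We stop after $m$ positive rounds.

Until then there is always a defective left, so every negative round discards $\lceil s\rceil$ elements. Hence the negative rounds take at most $n/s\le n/a+k$ questions, while the positive ones take at most $m(\log s+2)\le m\log s+2k$.
\qedbox \end{proof}

The next statement is the usual information theoretic bound, see for example \cite[Theorem 2]{bh}.

\begin{proposition}\label{counting}
$g(n,k,\alpha,m)\ge m\log (n/k)$.
\end{proposition}

\begin{proof}
An algorithm asking at most $q$ questions has at most $2^q$ possible outputs, and every $k$-subset of $[n]$ contains one of them. The fraction of the $k$-sets that contain a given $m$-set is $\prod_{i=0}^{m-1}\frac{k-i}{n-i}\le (k/n)^m$. Thus $2^q(k/n)^m\ge1$.
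\qedbox \end{proof}

\section{The main theorem}

\begin{theorem}\label{main}
Let $1\le m\le k\le n$, $0<\alpha<1$, $a=\lfloor1/\alpha\rfloor$ and $s=\min\{a,n/k\}$. Then
\[
\frac na+m\log s-30k\le g(n,k,\alpha,m)\le\frac na+m\log s+3k.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound take an optimal algorithm. We may assume that it never asks a question whose answer is already determined; in particular, it never asks the empty set. Write $g(n,k,\alpha,m)=t+r$, where $r=\lfloor m\log s\rfloor$. By Proposition \ref{counting} we have $t\ge0$.

Answer {\sc no} to the first $t$ questions (to all questions, if the algorithm stops earlier). After this at most $2^r\le a^m$ outputs remain possible. Let the family $\mathcal F$ consist of these outputs and of all the $\lceil\alpha|Q|\rceil$-element subsets of each question $Q$ asked so far. Then \emph{every $k$-set $D\subseteq[n]$ contains a member of $\mathcal F$}. Indeed, either $|D\cap Q|\ge\alpha|Q|$ for one of these questions, or all our answers are correct when $D$ is the set of defectives, and then $D$ contains one of the remaining outputs.

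Choose a random set $R\subseteq[n]$ by including the elements independently, each with probability $p=1/(30a)$. The expected number of remaining outputs contained in $R$ is at most $a^mp^m\le1/30$. For a question $Q$ and $j=\lceil\alpha|Q|\rceil$, the expected number of $j$-subsets of $Q$ contained in $R$ is $\binom{|Q|}{j}p^j$, and this is also at most $1/30$. If $j=1$, this holds because $|Q|\le a$. If $j\ge2$, then $|Q|\le j/\alpha\le 2aj$ and $4e^2<30$ give
\[
\binom{|Q|}{j}p^j\le\left(\frac{e|Q|p}{j}\right)^j\le\left(\frac{2e}{30}\right)^j\le\left(\frac{2e}{30}\right)^2<\frac1{30}.
\]
So the expected number of members of $\mathcal F$ contained in $R$ is at most $(t+1)/30$.

Delete from $R$ one element of each such member. What is left contains no member of $\mathcal F$, so it has at most $k-1$ elements. Taking expectations, we get
\[
\frac{n}{30a}-\frac{t+1}{30}\le k-1,
\]
that is, $t\ge n/a-30k+29$. Adding $r>m\log s-1$ completes the proof.
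\qedbox \end{proof}

\begin{corollary}
The upper bound in (\ref{original}) holds with $c_2(k)=3k$. The lower bound holds with $c_1(k)=30k$ if $n\ge ka$, and with $c_1(k)=30k+k\log k$ if $n\ge a$.
\end{corollary}

\begin{proof}
We always have $s\le a$. If $n\ge ka$ then $s=a$, and if $n\ge a$ then $s\ge a/k$.
\qedbox \end{proof}

\noindent\emph{Remark.} Nothing is lost for $n<a$ either. If the lower bound in (\ref{original}) is true for some parameters with a constant $c_1(k)$, then Proposition \ref{upper} forces $m\log(a/s)\le c_1(k)+3k$. For all such parameters Theorem \ref{main} gives that lower bound with the constant $c_1(k)+33k$.

\section{Open problems}

The term $30k$ in Theorem \ref{main} cannot be replaced by anything smaller than $k$. Indeed, for $a=m=1$ we have $n/a+m\log s=n$, while asking $n-k$ singletons is enough. We did not try to find the best coefficient of $k$. Conjecture 1 of \cite{gkpw} proposes an exactly optimal algorithm when $m=1$, $1/\alpha$ is an integer and $\lceil n/a\rceil\ge k+\log k+1$. Our estimate is too coarse to decide it.

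It is also conjectured in \cite{gkpw} that $g$ does not change if the number of defectives is known to be exactly $k$. Our lower bound uses only defective sets of size $k$, so the two functions differ by at most $33k$, but the argument does not show that they are equal.

\end{document}
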